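# Resetting an Artificial Traffic Fluid with $n^d$ Vehicles: A Sharp Threshold for the Viscous Newtonian Cruise Controller on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how few vehicles can dictate the speed of the traffic produced by the viscous Newtonian cruise controller of Karafyllis, Theodosis and Papageorgiou. We study $n$ vehicles on a line, under the scaling used in the formal derivation of the macroscopic model. The viscous force is linear in the relative speed, and the speed-limit gain exceeds its smallest admissible value by a bounded amount. The vehicles start equally spaced, with positive viscosity and with speeds bounded away from zero and from the speed limit. For every speed $\nu$ below the set-point, we find an exponent $d\in(0,1)$ such that changing $n^{d+o(1)}$ initial speeds is necessary and sufficient to raise a slower uniform flow to $\nu$ in a time that tends to zero. The exponent depends only on an explicit asymmetry $k\in(0,1)$ of the controller at the speed $\nu$. It satisfies $d\ge 1-k^2$ for all $k$, $d\le 1-0.7k^2$ for small $k$, and $d\to0$ as $k\to1$. Hence the $L^p$ limits ($p<\infty$) of the initial profiles do not determine the emerging flow. The viscous pseudo-relativistic controller is free of this effect.

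**Keywords:** Cruise Controllers, Artificial Traffic Fluid, Micro-Macro Limit, Barenblatt Equation, Controlled Martingales

## 1. Introduction

A macroscopic traffic model predicts the motion of many vehicles from their density and mean speed. It therefore presupposes that a negligible fraction of the vehicles has a negligible influence when all vehicles obey the same law. For follow-the-leader models, the passage to a macroscopic model has been justified rigorously, see for instance [1], [2].

For automated vehicles, Karafyllis, Theodosis and Papageorgiou [3] designed the Newtonian Cruise Controller (NCC) and the Pseudo-Relativistic Cruise Controller (PRCC). They formally derived a fluid model for each, with a pressure and a viscosity that the designer selects. The inviscid NCC is studied in [4], and [5] surveys the subject. The closest rigorous limit that we know is [6]. It treats viscous particles with Sobolev initial data, but without the state-dependent gain by which the NCC enforces the speed limits.

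In this paper, we show that this gain restricts the possible justification of the viscous NCC fluid model. We work on a line, with linear viscosity, a nearly minimal gain, equal initial spacings and initial speeds away from the limits (Section 2). Given a speed $\nu$ below the set-point, we construct a set of $n^{d+o(1)}$ vehicles, with $d<1$, such that if these start at speed $\nu$, then every vehicle almost immediately has speed at least $\nu-o(1)$. We prove a matching lower bound (Theorem 1) and estimate $d$ from both sides (Theorem 2). The exponent does not depend on the pressure, the viscosity or the relaxation constant, so tuning them cannot remove the effect. For the PRCC, a positive fraction of the vehicles is needed (Theorem 3). Section 4 gives the consequences for the macroscopic model, and Section 5 contains the proofs.

The mechanism is a ratchet. Below the set-point, the NCC responds more strongly to a forward force than to a backward one. On short time scales, the speeds then follow Barenblatt's equation of elasto-plastic filtration [7], also called the $G$-heat equation [8], which describes martingales with controlled volatility. Such martingales can have singular laws ([9], [10]), and their probability of hitting a *single* small target has an anomalous exponent ([11], [12], [13]). Our problem requires the corresponding exponent for *arbitrary* targets. Its lower bound gives a dimension estimate for these singular laws (Corollary 1), which we have not found in the literature.

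The bound $1-k^2$ has the same form as the bound of Prause and Smirnov for quasisymmetric maps [14], and our use of lacunary series as test examples is borrowed from that area. The two-point argument in Lemma 1 is a discrete version of Kruzhkov's method, see [15].

**Notation.** We write $s^\pm=\max(\pm s,0)$, $\#E$ for the cardinality of $E$, $\langle f\rangle$ for the mean of a periodic function, and $[f]_\alpha$ for the Hölder seminorm on $\mathbb R$. The positive constants $C,c$ may change from line to line. They depend on the fixed parameters of a statement, but not on $n$, on time or on the initial speeds.

## 2. Vehicular Model Description

Let $x_1>\dots>x_n$ be the positions of the vehicles, $v_i$ their speeds and $\sigma_i=n(x_{i-1}-x_i)$ the scaled spacings. Let $v_{\max}$ be the speed limit and $v^*\in(0,v_{\max})$ the set-point. The closed-loop system with the NCC in the Appendix of [3], with $g(v)=v$, is

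$$\dot\sigma_i=n(v_{i-1}-v_i),\qquad \dot v_i=G_i-(\gamma+h(G_i))(v_i-v^*),\tag{1}$$

where $\gamma>0$, $G_i=n(S_i-S_{i+1})$, $S_1=S_{n+1}=0$, and

$$S_i=\Phi'(\sigma_i)+nK(\sigma_i)(v_{i-1}-v_i)\quad(2\le i\le n),\qquad h(s)=\frac{v_{\max}\,r(s)}{v^*(v_{\max}-v^*)}-\frac{s}{v^*}.$$

The potential $\Phi\in C^2$ and the viscosity function $K\in C^1$ are non-negative on $(L,+\infty)$ and vanish on $[\lambda,+\infty)$, where $0<L<\lambda<2L$. Moreover, $\Phi(\sigma)\to+\infty$ as $\sigma\to L^+$, and $r\in C^1(\mathbb R)$ satisfies $r(s)\ge s^+$. By Theorem 2 of [3], solutions with $\sigma_i(0)>L$ and $v_i(0)\in(0,v_{\max})$ exist for all $t\ge0$ and keep these properties.

**Assumption A:**

(i) The function $r(s)-s^+$ is bounded.

(ii) All initial spacings equal a fixed $\bar\sigma$ with $\bar K:=K(\bar\sigma)>0$.

(iii) All initial speeds belong to a fixed compact interval $I_0\subset(0,v_{\max})$.

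The functions $g$ and $r$ used in the simulations of [3] meet our requirements. No monotonicity of $\Phi$ or $K$ is assumed.

Substituting $r(s)=s^++(r(s)-s^+)$ in (1) gives

$$\dot v_i=a_+(v_i)G_i^+-a_-(v_i)G_i^-+b_i,\qquad a_+(v)=\frac{v_{\max}-v}{v_{\max}-v^*},\quad a_-(v)=\frac{v}{v^*},\tag{2}$$

where $|b_i|\le C$ by Assumption A(i). Notice that $a_+$ decreases, $a_-$ increases, and $a_+>a_-$ below the set-point.

## 3. The Critical Number of Vehicles

### 3.1 Preliminaries

Let $0<B<A$ and let $\mathcal W$ be a Brownian motion. A *control* is a progressively measurable process $a$ with values in $[B,A]$. For a Lipschitz function $f$, define

$$X_t=\int_0^t\sqrt{2a_s}\,d\mathcal W_s,\qquad P_tf(x)=\sup_a\mathbb E f(x+X_t).\tag{3}$$

We use the following standard facts (see [8], [16], and [17] for the interior estimates).

**(F1)** $P_t$ is an order-preserving, positively homogeneous semigroup. It commutes with translations and with the addition of constants, does not increase Lipschitz constants, and satisfies $P_{R^2t}[f(\cdot/R)](Rx)=P_tf(x)$. Also, $\mathbb E|X_t|\le\sqrt{2At}$ and $\mathbb Ee^{sX_t}\le e^{As^2t}$.

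**(F2)** If $f$ is bounded and Lipschitz, then $u(t,x)=P_tf(x)$ is, for $t>0$, a classical solution of

$$u_t=F(u_{xx}),\qquad F(s)=As^+-Bs^-.\tag{4}$$

There are $\alpha\in(0,1)$ and $C$, depending only on $A,B$, such that

$$t^{1/2}|u_x|+t|u_{xx}|+t^{1+\alpha/2}[u_{xx}(t,\cdot)]_\alpha\le C\sup|f|.$$

Call $f$ *admissible* if it is 1-Lipschitz and $\int_{\mathbb R}e^f\le1$. Admissible functions are negative, since $\int e^f\ge2e^{f(x)}$ for every $x$. Define

$$H(R)=-\sup_{f\text{ admissible}}P_{R^2}f(0),\qquad d=\liminf_{R\to+\infty}\frac{H(R)}{\log R}.\tag{5}$$

Thus $H(R)$ is the least cross-entropy of $X_{R^2}$ at unit resolution. Multiplying $A$ and $B$ by a common factor only rescales time. Therefore $d=d(k)$ depends only on

$$k=\frac{\sqrt A-\sqrt B}{\sqrt A+\sqrt B}\in(0,1).\tag{6}$$

Enlarging $[B,A]$ increases $P_t$, so $d(k)$ is non-increasing. For $\nu\in(0,v^*)$, we denote by $k(\nu)$ the value of (6) for $A=a_+(\nu)$, $B=a_-(\nu)$.

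### 3.2 Main Results

**Theorem 1 (Threshold for the viscous NCC):** *Let $\nu\in(0,v^*)$, $d=d(k(\nu))$ and $\delta\in(0,1)$. For every $\nu'\le\nu$ sufficiently close to $\nu$, there exist $T,C,c>0$ such that the following statements hold for all large $n$ and for the solutions of (1) under Assumption A.*

*(a) If at most $n^{d-\delta}$ initial speeds exceed $\nu'$, then*
$$\max_iv_i(t)\le\nu'+C\sqrt t\quad\text{for all }t\in[n^{-c},T].$$

*(b) There is a set $E_n\subset\{1,\dots,n\}$, independent of the initial speeds, with $\#E_n\le n^{d+\delta}$, such that if $v_i(0)\ge\nu$ for all $i\in E_n$, then*
$$\min_iv_i(t)\ge\nu-C\sqrt t\quad\text{for all }t\in[n^{-c},T].$$

**Theorem 2 (Size of the exponent):** *There are absolute constants $c_0,k_0>0$ such that:*

*(a) $d(k)\ge1-k^2$ for all $k\in(0,1)$;*

*(b) $d(k)\le1-0.7k^2$ for $k\le k_0$, and $d(k)\le1-c_0k^2$ for all $k\in(0,1)$;*

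*(c) $d(k)\le40\beta\log(1/\beta)$ whenever $\beta:=\frac{1-k}{1+k}\le\frac14$.*

**Corollary 1:** *For every control, the law of $X_1$ in (3) gives zero mass to all Borel sets of Hausdorff dimension less than $d(k)$. In particular, this holds for dimension less than $1-k^2=4\sqrt{AB}/(\sqrt A+\sqrt B)^2$.*

**Remarks:**

1. The exponent is determined by the ratio $\frac AB=\frac{v^*(v_{\max}-\nu)}{\nu(v_{\max}-v^*)}$. Near the set-point, $1-d$ has the exact order $(v^*-\nu)^2$. As $\nu\to0$, $d$ lies between $c\sqrt\nu$ and $C\sqrt\nu\log(1/\nu)$.

2. The form (2) is preserved when the order of the vehicles is reversed and $v,v^*$ are replaced by $v_{\max}-v,\ v_{\max}-v^*$. Hence Theorem 1 has a mirror image above the set-point, in which few vehicles slow down a fast flow.

### 3.3 Comparison with the Pseudo-Relativistic Controller

For the PRCC of [3], the speed equation in (1) is replaced by

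$$q(v_i)\dot v_i=G_i-f_1(v_i-v^*),\qquad q(v)=\frac{v(v_{\max}-v^*)+v^*(v_{\max}-v)}{2(v_{\max}-v)^2v^2},\tag{7}$$

where $f_1\in C^1(\mathbb R)$ and $sf_1(s)>0$ for $s\neq0$. Theorem 1 of [3] gives global solutions that respect the constraints.

**Theorem 3 (Viscous PRCC):** *Under Assumption A(ii), (iii), there exist $T,C>0$ such that, for all large $n$, $\bar v\in I_0$ and $t\in[0,T]$, the solutions with (7) satisfy*
$$\frac1n\sum_i(v_i(t)-\bar v)^2\le\frac Cn\sum_i(v_i(0)-\bar v)^2+Ct.$$

Thus, under the PRCC, $o(n)$ vehicles cannot make the speed of a uniform flow jump.

## 4. Consequences for the Macroscopic Model

In the mass coordinate $\xi=1-i/n$, the fluid model of [3] for the NCC reads

$$\sigma_t=v_\xi,\qquad v_t=G-(\gamma+h(G))(v-v^*),\qquad G=\big(\Phi'(\sigma)+K(\sigma)v_\xi\big)_\xi.\tag{8}$$

**Corollary 2:** *Consider (1) under Assumption A. Let $\bar v<\nu<v^*$ with $\bar v,\nu\in I_0$, let $d=d(k(\nu))$ and $0<\delta<1-d$. There exist $\nu'<\nu$ and $T,C,c>0$ such that, for all large $n$, all $i$ and all $t\in[n^{-c},T]$:*

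*(i) if all initial speeds equal $\bar v$, then $|v_i(t)-\bar v|\le C\sqrt t$;*

*(ii) if a suitable set of at most $n^{d+\delta}$ of these speeds is changed to $\nu$, then $|v_i(t)-\nu|\le C\sqrt t$;*

*(iii) if instead any $n^{d-\delta}$ or fewer of them are changed within $I_0$, then $v_i(t)\le\nu'+C\sqrt t$.*

The initial states in (i) and (ii) have identical positions, and both speed profiles converge to $\bar v$ in every $L^p$, $p<\infty$. Nevertheless, at each small fixed time their speeds differ by almost $\nu-\bar v$ for every vehicle. Therefore neither (8) nor any other deterministic model for density and speed describes the limit for all initial states that converge in $L^p$.

The formal derivation in [3] assumes bounded derivatives of the profiles, and Corollary 2 does not exclude convergence for such data. It shows that the limit cannot be stable in the $L^2$ norm associated with the Lyapunov function of the NCC.

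## 5. Proofs

We first introduce coordinates that absorb the pressure and the variable viscosity. Put $K_i=K(\sigma_i)$ and $\phi_i=\Phi'(\sigma_i)$ for $2\le i\le n$, and $K_i=\bar K$, $\phi_i=0$ for $i=1,n+1$. Extend these quantities and the speeds to $i\in\mathbb Z$, with period $2n$, by

$$v_{1-i}=v_i,\qquad K_{2-i}=K_i,\qquad \phi_{2-i}=-\phi_i.$$

With $S_i=\phi_i+nK_i(v_{i-1}-v_i)$ we get $S_{2-i}=-S_i$ and $G_{1-i}=G_i$. Hence (2) holds for all $i\in\mathbb Z$.

Fix a reference vehicle $j\in\{1,\dots,n\}$. As long as all $K_i$ are positive, define $y_j=z_j=0$ and

$$\eta_i:=y_i-y_{i-1}=\frac{\bar K}{nK_i},\qquad z_i-z_{i-1}=\frac{\phi_i}{nK_i},\qquad w_i=v_i-z_i.$$

Then

$$\frac{w_i-w_{i-1}}{\eta_i}=-\frac{S_i}{\bar K},\qquad G_i=n\bar K\left(\frac{w_{i+1}-w_i}{\eta_{i+1}}-\frac{w_i-w_{i-1}}{\eta_i}\right).\tag{9}$$

Consequently, if $W\in C^2(\mathbb R)$, $w_i=W(y_i)$ and $w_{i\pm1}\le W(y_{i\pm1})$, then

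$$G_i\le\bar K\,\frac{n(\eta_i+\eta_{i+1})}2\,W''(y)\quad\text{for some }y\in[y_{i-1},y_{i+1}].\tag{10}$$

The reverse inequality holds for contact from below.

**Lemma 1:** *Under Assumption A, there exist $T,C>0$ such that, for all large $n$ and $0\le t_0\le t\le T$,*

$$|\dot\sigma_i(t)|\le C(t+n^{-2})^{-1/2},\qquad|\sigma_i(t)-\bar\sigma|\le C\sqrt t,\qquad\bar K/2\le K_i\le2\bar K,\tag{11}$$

$$\min_iv_i(t_0)-C\sqrt t\le v_j(t)\le\max_iv_i(t_0)+C\sqrt t,\qquad j=1,\dots,n.\tag{12}$$

**Proof of Lemma 1:** Choose a compact interval $J\subset(L,+\infty)$, with $\bar\sigma$ in its interior, on which $\bar K/2\le K\le2\bar K$. Choose a compact interval $I\subset(0,v_{\max})$ with $I_0$ in its interior. Set

$$\mu=\bar K\min_I\min(a_+,a_-),\quad\theta(t)=\sqrt{\mu t+n^{-2}},\quad\Pi=\max_J|\Phi'|/\bar K,\quad M=v_{\max}+\Pi.$$

We take $T\le1$ small and $n$ large, so that $\theta\le1$. The constants below do not depend on $T$. Let $[0,T']\subset[0,T]$ be the maximal interval on which

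$$\sigma_i\in J,\qquad v_i\in I,\qquad|\dot\sigma_i|\le9M/\theta\quad\text{for all }i.\tag{13}$$

These conditions hold strictly at $t=0$. On $[0,T']$ we have $\frac1{2n}\le\eta_i\le\frac2n$ and

$$|z_i-z_l|\le\Pi|y_i-y_l|,\qquad|\dot y_i-\dot y_l|+|\dot z_i-\dot z_l|\le C|y_i-y_l|/\theta.\tag{14}$$

*Step 1: the spacings.* For $s\ge0$ let
$$\omega(t,s)=M\big(1-((1-s/\theta)^+)^2+s\big).$$
This function is concave in $s$, vanishes at $s=0$, and satisfies $0\le\omega_s\le3M/\theta$ and $\omega_t\ge-\mu M/(4\theta^2)$. We claim that

$$|w_i-w_l|<\omega(t,y_i-y_l)\quad\text{for all }i>l,\ t\in[0,T'].\tag{15}$$

Write $s=y_i-y_l$. Since $|w_i-w_l|<v_{\max}+\Pi s$, inequality (15) holds whenever $s\ge\theta$, and in particular at $t=0$. By periodicity, only finitely many pairs need to be considered.

Suppose that equality first occurs at a time $t>0$, necessarily with $s<\theta$. We treat $w_i-w_l=\omega$, the other sign being symmetric. Compare with the pairs $(i\pm1,l)$, and use $\omega_{ss}=-2M/\theta^2$ on $(0,\theta)$. This gives

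$$\frac{w_i-w_{i-1}}{\eta_i}\ge\omega_s(t,s)+\frac{M\eta_i}{\theta^2},\qquad\frac{w_{i+1}-w_i}{\eta_{i+1}}\le\omega_s(t,s).$$

By (9), $G_i\le-\bar KM/(2\theta^2)$. The pairs $(i,l\pm1)$ likewise give $G_l\ge0$. From (2) and (14),

$$\frac d{dt}\big(w_i-w_l-\omega(t,y_i-y_l)\big)\le-\frac{\mu M}{2\theta^2}+\frac{\mu M}{4\theta^2}+\frac C\theta.$$

The right-hand side is negative when $\theta(T)$ is small, which is impossible at a first contact. This proves (15).

Taking $l=i-1$ gives $|S_i|\le3\bar KM/\theta$. Hence $|\dot\sigma_i|=|S_i-\phi_i|/K_i\le8M/\theta$, and (11) follows on $[0,T']$.

*Step 2: the speeds.* Fix $t_0<\bar t\le T'$ and a large constant $D>\max(M,1)$. Define

$$W(t,y)=\max_iv_i(t_0)+\chi(t)\sqrt{\bar t+y^2}+e(t),$$

where $\dot\chi=D\chi/\theta$, $\chi(0)=D$, $\dot e=D\chi/\sqrt{\bar t}$ and $e(0)=0$. The inequality $w_i<W(t,y_i)$ holds at $t=t_0$. It also holds whenever $|y_i|\ge1$, because then $w_i<M|y_i|$.

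At a first contact in $(t_0,\bar t\,]$, relations (2), (10) and (14) would give

$$\dot w_i\le\frac{C\chi}{\sqrt{\bar t}}+\frac{C|y_i|}\theta,\qquad\frac d{dt}W(t,y_i)\ge\frac{D\chi}{\sqrt{\bar t}}+\frac{(D-C)\chi|y_i|}\theta,$$

with $C$ independent of $D$. This is a contradiction for large $D$. For this $D$ we have $\chi\le C$ and $e(\bar t)\le C\sqrt{\bar t}$. Evaluation at $i=j$, $t=\bar t$ yields the upper bound in (12). The lower bound is symmetric.

For small $T$, Steps 1 and 2 show that (13) holds strictly on $[0,T']$. Hence $T'=T$. $\triangleleft$

The next lemma compares the vehicles with equation (4). For $\epsilon\in(0,1/4)$ we use the scales

$$\tau=n^{-2\epsilon},\qquad\ell=n^{\epsilon-1}.$$

**Lemma 2:** *Suppose that Assumption A holds. Let $\nu\in(0,v^*)$, $A=a_+(\nu)$, $B=a_-(\nu)$, and let $f:\mathbb R\to[-v_{\max},v_{\max}]$ have Lipschitz constant at most $2v_{\max}/\ell$. The following hold for large $n$ and $j=1,\dots,n$, with constants independent of $f$.*

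*(a) If $f\ge0$ and $v_i(0)\le\nu+f(i/n)$ for $-n<i\le2n$, then $v_j(\tau)\le\nu+P_{\bar K\tau}f(j/n)+Cn^{-c}$.*

*(b) If $f\le0$ and $v_i(0)\ge\nu+f(i/n)$ for $-n<i\le2n$, then $v_j(\tau)\ge\nu+P_{\bar K\tau}f(j/n)-Cn^{-c}$.*

**Proof of Lemma 2:** We keep the notation of the previous proof. Let $t_1=n^{\epsilon-2}$ and $U(t,y)=P_{\bar Kt+t_1}f(j/n+y)$. By (F1),

$$|U(t,y)-P_{\bar Kt}f(j/n+y)|\le C\sqrt{t_1}/\ell=Cn^{-\epsilon/2}.\tag{16}$$

By (F2), $U_t=\bar KF(U_{yy})$, $|U_y|\le C/\theta$, $|U_{yy}|\le C/\theta^2$ and $[U_{yy}]_\alpha\le C(t+t_1)^{-1-\alpha/2}$.

For (a), let $W=\nu+U+\chi(t)\sqrt{\tau+y^2}+e(t)$, where now

$$\dot\chi=D\Big(\frac\chi\theta+\frac1{\theta^2}\Big),\qquad\dot e=D\zeta,\qquad\zeta=\frac1\theta+\frac{n^{-\alpha}}{(t+t_1)^{1+\alpha/2}}+\frac\chi{\sqrt\tau},$$

with $\chi(0)=D$ and $e(0)=Dn^{-\epsilon/2}$. For large $D$, the inequality $w_i<W(t,y_i)$ holds whenever $|y_i|\ge1$. Since $y_i(0)=(i-j)/n$, the hypothesis and (16) give it for all remaining $i$ at $t=0$.

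Consider a first contact in $(0,\tau]$. There $v_i\ge W-\Pi|y_i|\ge\nu$, because $U\ge0$. The monotonicity of $a_\pm$ therefore gives $\dot v_i\le F(G_i)+C$. By (11), $|n\eta_l-1|\le C\theta$ for all $l$, so (10) gives $G_i\le\bar KU_{yy}(t,y_i)+C\zeta$. Using (14), we obtain

$$\dot w_i\le U_t+C\zeta+\frac{C|y_i|}\theta,\qquad\frac d{dt}W(t,y_i)\ge U_t+D\zeta+(D-C)\Big(\frac\chi\theta+\frac1{\theta^2}\Big)|y_i|.$$

This is a contradiction for large $D$. Thus $v_j(\tau)<W(\tau,0)$. Integration gives $\chi\le C\log n$ and $e(\tau)\le C(n^{-\alpha\epsilon/2}+\sqrt\tau\log n)$. Together with (16), this proves (a).

For (b), use the lower barrier $\nu+U-\chi\sqrt{\tau+y^2}-e$. At a contact we have $v_i\le\nu$, because $U\le0$. Hence $\dot v_i\ge F(G_i)-C$, and all the inequalities above are reversed. $\triangleleft$

The next two lemmas concern only the semigroup $P_t$.

**Lemma 3:** *(a) If $R\ge2$ and $f$ is $\frac12$-Lipschitz with a period at most $R$, then*
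$$H(R)\le\log\big(R\langle e^f\rangle\big)-P_{R^2}f(0)+C,$$
*where $C$ depends only on $A$. In particular, $0\le d\le1$.*

*(b) For every $\epsilon>0$ there are arbitrarily large integers $R$ for which some 1-Lipschitz $f$, with a period at most $R$, satisfies $P_{R^2}f\ge0$ on $\mathbb R$ and $\langle e^f\rangle\le R^{d+\epsilon-1}$.*

**Proof of Lemma 3:** (a) We have $\int e^{f(x)-|x|/R}dx\le CR\langle e^f\rangle$. Thus $f(x)-|x|/R-\log(CR\langle e^f\rangle)$ is admissible, and $\mathbb E|X_{R^2}|/R\le\sqrt{2A}$ gives the estimate. The choice $f=0$ gives $d\le1$, and $H\ge0$ gives $d\ge0$.

(b) There are arbitrarily large real $R$ and admissible $f_0$ with $P_{R^2}f_0(0)\ge-(d+\epsilon/2)\log R$. The function $\tilde f=\max(f_0,-\log R)$ is bounded by $\log R$ in absolute value. By (F2), $P_{R^2}\tilde f$ has Lipschitz constant at most $C/\varpi$, where $\varpi=R/\log R$.

Let $\hat f=\sup_{m\in\mathbb Z}\tilde f(\cdot+m\varpi)$. This function is 1-Lipschitz and $\varpi$-periodic, and

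$$P_{R^2}\hat f\ge-(d+\epsilon/2)\log R-C\ \text{ on }\mathbb R,\qquad\langle e^{\hat f}\rangle\le\frac1R+\frac1\varpi.$$

Take $f=\hat f+(d+\epsilon/2)\log R+C$. The inequality $P_tf\ge0$ persists for $t\ge R^2$, so we may round $R$ up to an integer. $\triangleleft$

**Lemma 4:** *Let $\epsilon>0$.*

*(a) There exist $p\ge1$ and $C$ such that, for every finite non-empty $E\subset\mathbb R$ and $t\ge1$,*
$$P_t\big[e^{-\operatorname{dist}(\cdot,E)/(2p)}\big]\le C\big(\#E\;t^{-(d-\epsilon)/2}\big)^{1/p}.$$
*This remains true, with the same number $d-\epsilon$, for the semigroup of any pair sufficiently close to $(A,B)$.*

*(b) There exist $\vartheta\in(0,1]$ and $C,c>0$ such that, for every large $t$, some 2-Lipschitz function $\varphi$ with a period at most $\sqrt t$ satisfies*
$$\langle e^\varphi\rangle\le Ct^{(d+\epsilon-1)/2},\qquad P_t[-e^{-\vartheta\varphi}]\ge-Ct^{-c}\ \text{ on }\mathbb R.$$

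**Proof of Lemma 4:** In each part we fix $R\ge2$, and write $X=X_{R^2}$ and $t_N=\sum_{m=1}^NR^{2m}$. Constant bounds are preserved by $P_t$, and $t_N$ is comparable to $R^{2N}$. It therefore suffices to treat $t=t_N$.

(a) By (5), we can fix $R$ with

$$4e^{-H(R)+\sqrt{2A}+1}<R^{-(d-\epsilon)}.\tag{17}$$

For fixed $R$, $H(R)$ is continuous in $(A,B)$. Indeed, projecting a control onto a nearby interval changes $X$ by a uniformly small amount in $L^2$, and admissible functions are 1-Lipschitz. Thus (17), which is the only property of $d-\epsilon$ used below, persists for nearby pairs.

Let $f$ be $\frac12$-Lipschitz with $\int e^f<\infty$, and let $\Lambda=\int e^{f(y)-|y|/(2R)}dy$. The function $f(y)-|y|/(2R)-\log\Lambda$ is admissible. Hence, for every control,

$$\mathbb Ef(X)\le\log\Lambda-H(R)+\sqrt{2A}.$$

The centered variable $Y=f(X)-\mathbb Ef(X)$ satisfies $|Y|\le|X|+\mathbb E|X|$. By (F1), there is $p\ge1$, independent of $f$ and of the control, with

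$$\mathbb Ee^{Y/p}\le1+p^{-2}\,\mathbb E(Y^2e^{|Y|})\le e^{1/p}.$$

Combining these estimates with (17) and translating, we get $P_{R^2}[e^{f/p}](Rx)\le e^{\mathcal Tf(x)/p}$, where

$$\mathcal Tf(x)=\log\Big(\tfrac14R^{-(d-\epsilon)}\int e^{f(y)-|Rx-y|/(2R)}dy\Big).$$

The function $\mathcal Tf$ is again $\frac12$-Lipschitz, and $\int e^{\mathcal Tf}=R^{-(d-\epsilon)}\int e^f$.

Now take $f=-\frac12\operatorname{dist}(\cdot,E)$, for which $\int e^f\le4\#E$. Iteration and scaling give

$$\big(P_{t_N}[e^{f/p}](x)\big)^p\le e^{\mathcal T^Nf(x/R^N)}\le\tfrac14\int e^{\mathcal T^Nf}\le\#E\;R^{-N(d-\epsilon)}.$$

(b) Apply Lemma 3(b) with $\epsilon/2$ and add a constant. We obtain an integer $R\ge2$ and a 1-Lipschitz $f$ of period $\varpi\le R$ with

$$P_{R^2}f\ge2+2\sqrt{2A},\qquad e^2\langle e^f\rangle\le R^{d+\epsilon-1}.$$

Define $\varphi_0=0$ and $\varphi_N=f+\varphi_{N-1}(\cdot/R)$. Then $\varphi_N$ is 2-Lipschitz, with period $\varpi R^{N-1}\le\sqrt{t_N}$. On an interval of length $\varpi$, the term $\varphi_{N-1}(\cdot/R)$ varies by at most 2. Hence

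$$\langle e^{\varphi_N}\rangle\le e^2\langle e^f\rangle\langle e^{\varphi_{N-1}}\rangle\le R^{N(d+\epsilon-1)}.$$

For each $x$, there is a control for which $Y=f(x+X)-2|X|/R$ has mean at least 1. Since $f$ is bounded, (F1) gives $\vartheta\in(0,1]$, independent of $x$, with

$$\mathbb Ee^{-\vartheta Y}\le1-\vartheta+\vartheta^2\,\mathbb E(Y^2e^{|Y|})\le1-\vartheta/2.$$

As $\varphi_N(x+X)\ge Y+\varphi_{N-1}(x/R)$, we obtain

$$P_{R^2}[-e^{-\vartheta\varphi_N}](x)\ge-(1-\vartheta/2)\,e^{-\vartheta\varphi_{N-1}(x/R)}.$$

Iteration and scaling give $P_{t_N}[-e^{-\vartheta\varphi_N}]\ge-(1-\vartheta/2)^N$. $\triangleleft$

**Proof of Theorem 1:** Let $\epsilon=\delta/4$. We apply Lemma 4 at the time $\bar K\tau/\ell^2=\bar Kn^{2(1-2\epsilon)}$.

(a) Let $\nu'$ be so close to $\nu$ that Lemma 4(a) applies to the pair $(a_+(\nu'),a_-(\nu'))$. The set

$$E=\{i/(n\ell):-n<i\le2n,\ v_i(0)>\nu'\}$$

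has at most $3n^{d-\delta}$ elements. If it is empty, then (12) gives the result. Otherwise, $f(y)=v_{\max}e^{-\operatorname{dist}(y/\ell,E)/(2p)}$ satisfies the hypotheses of Lemma 2(a) at the level $\nu'$. Since

$$d-\delta-(1-2\epsilon)(d-\epsilon)\le-\epsilon,$$

we have $P_{\bar K\tau}f\le Cn^{-\epsilon/p}$. Therefore $\max_jv_j(\tau)\le\nu'+Cn^{-c_1}$ for some $c_1>0$.

(b) Take $\varphi$ from Lemma 4(b), and let

$$E'=\{i:-n<i\le2n,\ \varphi(i/(n\ell))\ge0\}.$$

Let $E_n$ consist of the vehicles that have a copy in $E'$ under the reflection and periodic extension. For $i\in E'$, we have $\varphi(y/\ell)\ge-2$ on $[(i-1)/n,i/n]$. The function $\varphi(\cdot/\ell)$ has a period at most $\sqrt{\bar K\tau}\le1$. Hence, for large $n$,

$$\#E_n\le e^2n\int_{-1}^2e^{\varphi(y/\ell)}dy\le Cn^{1+(1-2\epsilon)(d+\epsilon-1)}\le Cn^{d+3\epsilon}\le n^{d+\delta}.$$

The function $f(y)=-v_{\max}\min(1,e^{-\vartheta\varphi(y/\ell)})$ is non-positive and equals $-v_{\max}$ wherever $\varphi(y/\ell)<0$. Thus it satisfies the hypotheses of Lemma 2(b). Lemma 4(b) then gives $\min_jv_j(\tau)\ge\nu-Cn^{-c_1}$, after decreasing $c_1$ if necessary.

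In both cases, apply (12) with $t_0=\tau$ and take $c=2\min(\epsilon,c_1)$. For $t\ge n^{-c}$ we have $t\ge\tau$ and $n^{-c_1}\le\sqrt t$, which completes the proof. $\triangleleft$

**Proof of Theorem 2(a):** Let $\bar a=\sqrt{AB}$ and $\kappa=(\sqrt A+\sqrt B)^2/4$. These constants satisfy

$$1-\frac{\bar a}\kappa=k^2,\qquad\frac{(a-\bar a)^2}{8\kappa a}=\frac{k^2}2\quad\text{for }a\in\{A,B\}.\tag{18}$$

Define $Q$ by $Q(0)=1$, $Q'(0)=0$ and $Q''(s)=2\kappa e^{-\kappa s^2}$. Then $Q\ge1$ and $Q-sQ'=e^{-\kappa s^2}$.

Let $f$ be periodic and 1-Lipschitz, and set

$$u=P_tf,\qquad s=\sqrt{1+t}\,u_x,\qquad z=(1+t)u_{xx},\qquad Z(t)=\langle e^uQ(s)\rangle.$$

By (4), $u_t=au_{xx}$ with $a=a(t,x)\in\{A,B\}$. Differentiate $Z$ and integrate the term containing $u_{xt}$ by parts. For $t>0$ this gives

$$(1+t)\dot Z=\Big\langle e^u\big[\tfrac12sQ'+az(Q-sQ')-aQ''z^2\big]\Big\rangle.\tag{19}$$

The computation is justified by mollifying $u$ in $x$, since after the integration by parts only $u,u_t,u_x,u_{xx}$ remain.

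The identity $\langle(e^uQ'(s))_x\rangle=0$ gives $\langle e^u(sQ'+Q''z)\rangle=0$. Subtract $\bar a/(2\kappa)$ times this expression from (19), maximize the quadratic in $z$, and use (18):

$$\begin{aligned}(1+t)\dot Z&=\Big\langle e^u\Big[\tfrac{k^2}2sQ'+e^{-\kappa s^2}\big((a-\bar a)z-2\kappa az^2\big)\Big]\Big\rangle\\&\le\tfrac{k^2}2\big\langle e^u(sQ'+e^{-\kappa s^2})\big\rangle=\tfrac{k^2}2Z.\end{aligned}$$

Since $|u_x|\le1$, we have $\limsup_{t\to0^+}Z(t)\le Q(1)\langle e^f\rangle$. Therefore

$$\langle e^{P_tf}\rangle\le Q(1)(1+t)^{k^2/2}\langle e^f\rangle.$$

For the functions of Lemma 3(b), this yields $1\le CR^{k^2+d+\epsilon-1}$ for arbitrarily large $R$. As $\epsilon>0$ is arbitrary, $d\ge1-k^2$. $\triangleleft$

**Proof of Theorem 2(b):** Normalize $A=1+\varepsilon$ and $B=1-\varepsilon$, so that $\varepsilon=2k/(1+k^2)$. We have $\frac2\pi(e^{-1/5}-e^{-16/5})>0.495$. By approximating $\operatorname{sign}\cos x$, we can therefore fix a Lipschitz function $\psi$ with

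$$|\psi|\le1,\qquad\psi(x+\pi)=-\psi(x),\qquad\langle\psi\cos\rangle(e^{-1/5}-e^{-16/5})>0.495.$$

Let $R=2\cdot4^N$ and

$$U(t,x)=\sum_{l=0}^{N-1}e^{-t/16^l}\cos(x/4^l).$$

Then $U_t=U_{xx}$, and $U$ has a period less than $R$. For $0\le m<N$, use the feedback $a_s=1-\varepsilon\psi(X_s/4^m)$ when $R^2-s\in[16^m/5,16^{m+1}/5)$. At all other times let $a_s=1$. The feedback is Lipschitz in the state, so it defines a control. Itô's formula gives

$$\mathbb EU(0,X_{R^2})=U(R^2,0)+\varepsilon\sum_{m=0}^{N-1}\Delta_m,$$

where, with $\xi=4^{-m}X_{R^2-16^mt}$,

$$\Delta_m=\sum_{l=0}^{N-1}16^{m-l}\int_{1/5}^{16/5}e^{-16^{m-l}t}\;\mathbb E\big[\psi(\xi)\cos(4^{m-l}\xi)\big]dt.$$

The $\Delta_m$ are uniformly bounded, and the terms with $|m-l|>l_1$ contribute at most $C16^{-l_1}$ in absolute value. The remaining terms involve finitely many Lipschitz periodic functions $\psi(x)\cos(4^{m-l}x)$. Since $\psi$ has only odd integer frequencies, these have mean zero unless $l=m$.

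Suppose that $m\le N-l_2$. Condition on the history up to $16^{m+l_2}$ time units before $R^2-16^mt$. Then $\xi$ is the sum of a known quantity, an independent Gaussian of variance $2\cdot16^{l_2}$, and an error of $L^2$ norm at most $\sqrt2\,\varepsilon4^{l_2}$.

We choose $l_1$ large, then $l_2$ large, and then $\varepsilon$ small. The expectations with $|m-l|\le l_1$ are then as close as we wish to the means of the corresponding functions. We obtain $\Delta_m\ge0.494$ for all $m\le N-l_2$, uniformly in $N$.

Let $\eta=0.988\,\varepsilon$ and $f=\eta U(0,\cdot)$, which is $\frac12$-Lipschitz for small $\varepsilon$. We have shown that $P_{R^2}f(0)\ge N\eta^2/2-C$. On the other hand,

$$e^{\eta\cos x}\le1+\tfrac{\eta^2}4+\eta^3+\eta\cos x+\tfrac{\eta^2}4\cos2x.$$

A relation $\sum_lj_l4^{-l}=0$ with integers $|j_l|\le2$ forces all $j_l$ to vanish. Multiplying the last inequality over the $N$ frequencies therefore gives $\langle e^f\rangle\le(1+\eta^2/4+\eta^3)^N$. By Lemma 3(a),

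$$1-d\ge\frac{\eta^2/4-\eta^3}{\log4}=\Big(\frac{0.988^2}{\log4}+o(1)\Big)k^2\quad\text{as }k\to0.$$

Since $0.988^2/\log4>0.704$, the first assertion follows. The second follows from the monotonicity of $d$, with $c_0=0.7k_0^2$. $\triangleleft$

**Proof of Theorem 2(c):** Normalize $A=1$ and $B=\beta^2$. Let $\psi$ now be smooth and odd, with $0\le\psi'\le2$ and $\psi=1$ on $[1,+\infty)$. Define the even function $\Psi$ by $\Psi(0)=0$ and $\Psi'(\xi)=e^{-\xi^2/4}\psi(\xi/\beta)$. We have $\Psi''\le2/\beta$ everywhere, and $-\Psi''=\xi\Psi'/2\ge0$ for $|\xi|\ge\beta$. Thus

$$\tfrac\xi2\Psi'-F(-\Psi'')=0\ \text{ for }|\xi|\ge\beta,\qquad\tfrac\xi2\Psi'-F(-\Psi'')\le\tfrac52\beta\ \text{ for }|\xi|\le\beta.\tag{20}$$

Hence $-\Psi(x/\sqrt t)-3\beta\log t$ is a strict subsolution of (4).

Let $R=2^N$. For $z\in\mathbb Z$, let $\mathcal N(z)$ be the least number of terms $\pm2^m$, $m\ge0$, whose sum equals $z$ modulo $R$. A shortest representation uses distinct exponents $m<N$. Therefore

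$$\sum_{z=0}^{R-1}\beta^{\mathcal N(z)}\le(1+2\beta)^N.\tag{21}$$

For $t\ge4$ define

$$V(t,x)=\max_{z\in\mathbb Z,\ |x-z|\le\sqrt t}\Big\{-\mathcal N(z)-6\Psi\Big(\frac{x-z}{\sqrt t}\Big)\Big\}-18\beta\log t.$$

Every maximizer satisfies $|x-z|<\sqrt t/2$. Otherwise $|x-z|\ge1$, and moving $z$ towards $x$ by a suitable power of two at least halves the distance. This increases $\mathcal N$ by at most 1 and, since $\beta\le1/4$, decreases $6\Psi$ by at least $\frac64e^{-1/4}>1$.

It follows that $V$ is $R$-periodic in $x$ and is locally the maximum of finitely many smooth strict subsolutions.

Let $\Gamma=\log(1/\beta)$ and
$$f(x)=\max_{z\in\mathbb Z}\{-\Gamma\mathcal N(z)-|x-z|/2\}.$$
Then $\Gamma V(4,\cdot)\le f+1$. The maximum of $\Gamma V(t+4,x)-P_tf(x)$ over $[0,R^2]\times\mathbb R$ cannot occur at $t>0$. At such a point, an active smooth branch $\tilde V$ would satisfy $\tilde V_t\ge F(\tilde V_{xx})$, contrary to strictness. Consequently,

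$$P_{R^2}f(0)\ge-18\beta\Gamma\log(R^2+4)-1.$$

By (21), $R\langle e^f\rangle\le4(1+2\beta)^N$. Lemma 3(a) gives $d\le36\beta\Gamma+2\beta/\log2\le40\beta\Gamma$. $\triangleleft$

**Remark:** Theorem 2(c) conflicts with the lower bound $(B/A)^{1/4+o(1)}$ stated in [13, (1.11)] for the single-target exponent, which we do not use. In one dimension the matter can be checked directly. By (20), $t^{-3\beta}(\Psi(+\infty)-\Psi(x/\sqrt t))$ is a positive subsolution of (4) with Gaussian decay. The single-target exponent is therefore at most $3\sqrt{B/A}$ when $\beta\le1/4$.

**Proof of Theorem 3:** Equation (7) has the form (2) with $a_\pm=1/q$. The proof of Lemma 1 uses only that $a_\pm$ are positive and continuous and that $b_i$ is bounded while $v_i\in I$. Hence (13) holds on $[0,T]$.

The function $\mathcal E(v)=\int_{\bar v}^vq(s)(s-\bar v)\,ds$ is comparable to $(v-\bar v)^2$ on $I$. Summation by parts gives

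$$\frac d{dt}\sum_{i=1}^n\mathcal E(v_i)=-\sum_{i=2}^n\big(\phi_i\dot\sigma_i+K_i\dot\sigma_i^2\big)-\sum_{i=1}^n(v_i-\bar v)f_1(v_i-v^*)\le Cn,$$

because $-\phi_i\dot\sigma_i-K_i\dot\sigma_i^2\le\phi_i^2/(4K_i)$. Integration completes the proof. $\triangleleft$

**Proof of Corollary 1:** Consider a Borel set of dimension less than $d-2\epsilon$. For every $m_0$, it can be covered by dyadic intervals of generations $m\ge m_0$, with at most $2^{m(d-2\epsilon)}$ intervals of generation $m$. By scaling and Lemma 4(a) with $t=4^m$, the probability that $X_1$ lies in one of the intervals of generation $m$ is at most $C2^{-m\epsilon/p}$. Sum over $m\ge m_0$ and let $m_0\to+\infty$. The last assertion follows from Theorem 2(a). $\triangleleft$

**Proof of Corollary 2:** Estimate (12) with $t_0=0$ gives (i) and the upper bound in (ii). Theorem 1(b) gives the lower bound in (ii). Theorem 1(a), with $\nu'\in(\bar v,\nu)$ close to $\nu$, gives (iii). $\triangleleft$

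## 6. Conclusions

For the viscous NCC on a line, with linear viscosity and under Assumption A, the number of initial speeds that must be changed to reset a slower uniform flow to a speed $\nu<v^*$ is $n^{d+o(1)}$, where $1-k^2\le d\le1-c_0k^2$. The formal fluid model therefore cannot be justified for all initial states that converge in $L^p$, whichever pressure and positive viscosity are designed. The obstruction comes from the speed-limit gain and is absent for the PRCC.

We have not obtained a closed formula for $d$. Our bounds on $1-d$ differ by the factor $0.7$ near the set-point, and our bounds on $d$ differ by a logarithmic factor at low speeds. Nonlinear viscosity laws, acceleration limits and lateral movement are not covered.

## References

[1] A. Aw, A. Klar, T. Materne, M. Rascle, Derivation of continuum traffic flow models from microscopic follow-the-leader models, *SIAM J. Appl. Math.* 63 (2002).

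[2] R. M. Colombo, E. Rossi, On the micro-macro limit in traffic flow, *Rend. Sem. Mat. Univ. Padova* 131 (2014).

[3] I. Karafyllis, D. Theodosis, M. Papageorgiou, Constructing artificial traffic fluids by designing cruise controllers, arXiv:2203.02788.

[4] I. Karafyllis, D. Theodosis, M. Papageorgiou, Stability analysis of nonlinear inviscid microscopic and macroscopic traffic flow models of bidirectional cruise-controlled vehicles, arXiv:2109.09622.

[5] I. Karafyllis, D. Theodosis, M. Papageorgiou, M. Krstic, From road congestion to vehicle-control enabled artificial traffic fluids, arXiv:2405.05558.

[6] I. Karafyllis, M. Papageorgiou, A particle method for 1-D compressible fluid flow, arXiv:2301.04553.

[7] S. Kamin, L. A. Peletier, J. L. Vázquez, On the Barenblatt equation of elasto-plastic filtration, *Indiana Univ. Math. J.* 40 (1991).

[8] S. Peng, *Nonlinear Expectations and Stochastic Calculus under Uncertainty*, Springer, 2019.

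[9] E. B. Fabes, C. E. Kenig, Examples of singular parabolic measures and singular transition probability densities, *Duke Math. J.* 48 (1981).

[10] C. Martini, On the marginal laws of one-dimensional stochastic integrals with uniformly elliptic integrand, *Ann. Inst. H. Poincaré Probab. Statist.* 36 (2000).

[11] J. M. McNamara, A regularity condition on the transition probability measure of a diffusion process, *Stochastics* 15 (1985).

[12] O. Gurel-Gurevich, Y. Peres, O. Zeitouni, Localization for controlled random walks and martingales, *Electron. Commun. Probab.* 19 (2014).

[13] S. N. Armstrong, O. Zeitouni, Local asymptotics for controlled martingales, *Ann. Appl. Probab.* 26 (2016).

[14] I. Prause, S. Smirnov, Quasisymmetric distortion spectrum, *Bull. Lond. Math. Soc.* 43 (2011).

[15] B. Andrews, J. Clutterbuck, Lipschitz bounds for solutions of quasilinear parabolic equations in one space variable, *J. Differential Equations* 246 (2009).

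[16] L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, *Potential Anal.* 34 (2011).

[17] L. Wang, On the regularity theory of fully nonlinear parabolic equations: II, *Comm. Pure Appl. Math.* 45 (1992).
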